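# Extensive chaos on every graph in a continuous opinion and discrete action model strongly coupled with an external dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model of Couthures et al. in which $N$ agents react to the actions of their neighbors and, with weight $\beta$, to a signal telling them whether the pollution they produce exceeds a threshold. Suppose that $\beta>1/2$ and that the threshold lies strictly between the extreme steady pollution levels. Synchronized opinions were known to oscillate forever in this regime, and chaos had been seen in simulations. We prove that, on every directed graph in which each agent has a neighbor, the entropy of the action sequences lies between $\kappa N$ and $N\log 2$. The constant $\kappa>0$ depends only on $\beta$, the decay rate and the relative position of the threshold. Neither hypothesis can be dropped. We also find the exact rate at which the entropy of synchronized trajectories vanishes as $\beta\downarrow1/2$. Finally, if the pollution reacts slowly enough, chaos is observable on every such graph for a positive-measure set of $\beta\in(5/6,1)$. Almost every trajectory from an open set then has $N$ positive Lyapunov exponents, although its actions are unanimous and periodic.

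## I. Introduction

In continuous opinion and discrete action (CODA) models, introduced in [1], agents hold real-valued opinions but see only each other's choices. A deterministic version on networks was analyzed in [2]. Couthures, Mongaillard, Varma, Lasaulce and Morărescu [3] coupled it with a pollution variable that the agents produce and perceive through a threshold. A journal version appeared as [4]; our comparisons refer to the arXiv text of [3].

The main result of [3], Propositions 5 and 6, concerns a coupling $\beta>1/2$ and agents who all hold the same opinion. It shows that no action state is an equilibrium when the threshold lies strictly between the extreme steady pollution levels. Chaos is reported there on numerical evidence. Later work established pitchfork and Hopf bifurcations for synchronized agents in a continuous-time variant [5], and characterized action preservation in a model without environment [6]. Chaos is also known to arise in mean-field models with contrarian agents [7]. We know of no proof of chaos for the model of [3], even for synchronized agents.

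This paper treats the full network. An agent who is nearly undecided when its neighbors and the signal agree is sent close to an extreme opinion, and a small change in its state decides how long it stays there. We show that, on any graph, a fixed fraction of the agents can use this sensitivity independently of one another.

Our contributions are:

i) for $\beta>1/2$ and any graph without empty neighborhoods, a dichotomy between convergence from almost every initial state and entropy of order $N$, decided by the threshold alone (Theorem 1);

ii) the exact onset of entropy at $\beta=1/2$ for synchronized agents and intermediate thresholds (Proposition 3);

iii) under a condition on the reaction delay of the pollution, $N$ positive Lyapunov exponents on a set of positive volume for a positive-measure set of $\beta$, and $2^{N-1}$ stable limit cycles for an interval of $\beta$ (Theorem 2).

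The proofs adapt three classical tools: the backward construction of orbits returning to a repelling fixed point [8], the probabilistic method with alterations [9], and rescaling to the quadratic family near a homoclinic tangency [10], followed by Jakobson's theorem [11].

Section II recalls the model. Section III treats arbitrary trajectories, and Section IV those with synchronized opinions or actions. Section V gives explicit parameters, and Section VI concludes.

## II. Problem formulation and preliminaries

### Model description

The agents $\mathcal V=\{1,\dots,N\}$ interact over a fixed directed graph, with loops allowed. Agent $i$ observes a set $\mathcal N_i$ of $n_i\ge1$ neighbors. It has an opinion $\theta_i(k)\in[-1,1]$ and an action $q_i(k)=\operatorname{sgn}\theta_i(k)$. It emits $e_i(k)=e_{\max}$ if $q_i(k)=1$, and $e_i(k)=e_{\min}<e_{\max}$ otherwise. The pollution obeys
$$p(k+1)=\gamma p(k)+\sum_i e_i(k),\qquad \gamma\in(0,1),$$
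and the signal is $q_p(k)=\operatorname{sgn}(\bar p-p(k))$. An action or signal whose argument is zero keeps its previous value. For $\beta\in[0,1]$, the opinions obey
$$\theta_i(k+1)=g_{f_i(k)}(\theta_i(k)),\qquad f_i(k)=\beta q_p(k)+\frac{1-\beta}{n_i}\sum_{j\in\mathcal N_i}q_j(k),\tag{1}$$
where
$$g_f(v)=v+(1-v^2)(f-v)=(1-v^2)f+v^3 .$$
We call $f_i$ the *force* on agent $i$. Note that $g_f(v)$ lies between $v$ and $f$.

Let $p_{\min}=Ne_{\min}/(1-\gamma)$ and $p_{\max}=Ne_{\max}/(1-\gamma)$. Denote by $y$ and $c$ the images of $p$ and $\bar p$ under the affine map sending $p_{\min},p_{\max}$ to $-1,1$. With $\bar q$ the mean action,
$$y(k+1)=\gamma y(k)+(1-\gamma)\bar q(k),\qquad q_p(k)=\operatorname{sgn}(c-y(k)).\tag{2}$$
The model is symmetric under $(\boldsymbol\theta,y,c)\mapsto(-\boldsymbol\theta,-y,-c)$.

**Standing Assumption.** We consider trajectories with $y(0)\ne c$, $\theta_i(0)\neq0$, and $\theta_i(k)\in(-1,1)$ for all $i$ and $k$.

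The last condition is needed because $g_{\pm1}(0)=\pm1$ and extreme opinions never move. It excludes only countably many values of each $\theta_i(0)$, since the forces take finitely many values and each $g_f$ is a nonconstant polynomial.

A trajectory is *fully synchronized* (FS) if all agents have the same opinion. This property is preserved by (1).

**Definition 1.** Let $W_K$ be the number of words $(q_i(k))_{i\in\mathcal V,\,0\le k<K}$ produced by trajectories. The *entropy* is $h=\limsup_K K^{-1}\log W_K$. Counting only FS trajectories defines $h_{\rm FS}$.

Clearly $h_{\rm FS}\le h\le N\log2$. Unless stated otherwise, $\beta>1/2$, and we put $a=2\beta-1\in(0,1]$. Then
$$q_p(k)f_i(k)\in[a,1].\tag{3}$$
We also write $A=g_1$ and $B_a=g_{-a}$.

**Lemma 1.** Let $\varphi\in[a,1]$ and $v\in[0,1)$.

1. We have $g_\varphi(v)>a/2$ and $1-g_\varphi(v)\ge v^2(1-v)$.
2. The map $g_{-\varphi}$ is an increasing bijection from $[0,1)$ to $[-\varphi,1)$. It satisfies $g_{-\varphi}(v)\le v^3$ and $1-g_{-\varphi}(v)\le(3+2\varphi)(1-v)$. If $v\le a/2$, then $g_{-\varphi}(v)\le-a/2$.
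3. We have $1-A(v)=v^2(1-v)$, and $A$ maps $[2/3,1)$ increasingly onto $[23/27,1)$.

*Proof.* Item 3 is a direct computation, which also shows that $A\ge23/27$ on $[0,1]$. Item 1 follows from $\varphi A(v)\le g_\varphi(v)\le A(v)$. Item 2 follows from
$$g_{-\varphi}(v)=-\varphi+v^2(v+\varphi),\qquad 1-g_{-\varphi}(v)=(1-v)\big(v^2+(1+\varphi)(1+v)\big).\qquad∎$$

## III. Analysis of the model

### A. Convergence and persistent oscillation

We first remove the FS hypothesis from the convergence criterion of [3].

**Proposition 1.** If $c\ge1$, then $(\boldsymbol\theta,y)\to(\mathbf 1,1)$. If $c\le-1$, then $(\boldsymbol\theta,y)\to(-\mathbf 1,-1)$. In both cases $h=0$. If $|c|<1$, the signal changes infinitely often and $\boldsymbol\theta(k)$ does not converge.

*Proof.* Suppose that the signal is eventually equal to $\sigma$. By (3) and Lemma 1, every agent adopts the action $\sigma$ in finite time and keeps it. Afterwards $\sigma\theta_i$ evolves under $A$, so $(\boldsymbol\theta,y)\to(\sigma\mathbf 1,\sigma)$.

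Let $c\ge1$. The signal cannot equal $-1$ forever, since then $y\to-1<c$. When it first equals $1$ we have $y<c$, and (2) preserves this inequality. This proves convergence. The signal changes at most once, so each action changes at most twice. Hence $W_K$ grows polynomially and $h=0$. The case $c\le-1$ is symmetric.

Let $|c|<1$. The first paragraph rules out an eventually constant signal, so by (3) no $f_i$ converges. If $\boldsymbol\theta$ converged, then $(1-\theta_i^2)(f_i-\theta_i)\to0$ would force every limit to be $\pm1$. The actions would then be eventually constant, $y$ eventually monotone, and the signal eventually constant. This is a contradiction. ∎

### B. Realization of prescribed actions

From now on $|c|<1$. We construct trajectories in three steps. We prescribe actions, compute the resulting signal and forces, and then find opinions that obey (1) and have the prescribed signs. The outcome is a trajectory of the coupled system. Once the forces are known, the last step can be carried out for each agent separately.

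Fix an integer $M$ with $2\gamma^{M-1}<1-|c|$. Let $L_0$ be the least positive integer such that
$$(9/4)^M\,3^{1-L_0}\log(2/a)\le a^2/32.\tag{4}$$
Write $\sigma_r=(-1)^r$.

**Lemma 2.** Let $y(t)\in[-1,1]$, $q_p(t)=\sigma$ and $t'\ge t+M$. Suppose that $\sigma\bar q(k)>|c|$ for $t<k<t'$. Suppose also that $\bar q(k)=\sigma$ for those $k\in(t,t+M)$ that precede the first change of the signal after $t$. Then this change occurs at a time $t^*\le t+M$, and $q_p=-\sigma$ on $[t^*,t']$.

*Proof.* Take $\sigma=1$. Without a change by time $t+M$, we would have $1-y(t+M)\le2\gamma^{M-1}<1-c$, which forces one. At the change, $y>c$. Each later value of $y$ up to time $t'$ is a convex combination of numbers larger than $c$. ∎

**Lemma 3.** Let $0=\tau_0<t_0^*<\tau_1<t_1^*<\cdots$ and $L$ be integers with
$$t_r^*-\tau_r\le M+1,\qquad L_0\le\tau_{r+1}-t_r^*\le L .$$
Let $f(k)\in[-1,1]$ satisfy, for every $r$:

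- $\sigma_rf(\tau_r)\ge1-5^{-L}/4$;
- $\sigma_rf(k)=1$ for $\tau_r<k<t_r^*$;
- $\sigma_rf(k)\le-a$ for $t_r^*\le k<\tau_{r+1}$.

Then, for any signs $\chi_r$, the recursion $\theta(k+1)=g_{f(k)}(\theta(k))$ has a solution with sign $\chi_r$ at time $\tau_r$ and sign $\sigma_r$ on $(\tau_r,\tau_{r+1})$, for all $r$. Moreover, $|\theta(k)|$ stays in a compact subset of $(0,1)$ that depends only on $a$ and $L$.

*Proof.* Fix $r$ and put $v=\sigma_r\theta$. We solve backward from an arbitrary value $v(\tau_{r+1})\in[-a/4,a/4]$.

By item 2 of Lemma 1, we can go back to time $t_r^*$ through values in $(a/2,1)$. After the first backward step, each preimage is at least the cube root of its image. Each backward step divides $1-v$ by at most $5$. Hence
$$\tfrac34\,5^{-L}\le1-v(t_r^*)\le1-(a/2)^{3^{1-L_0}}\le3^{1-L_0}\log(2/a).$$

Next we take at most $M$ preimages under $A$ in $[2/3,1)$. Each multiplies $1-v$ by a factor in $[1,9/4]$. They exist because (4) keeps $1-v\le a^2/32<4/27$. Thus
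$$\tfrac34\,5^{-L}\le1-v(\tau_r+1)\le a^2/32 .$$

Finally, let $\varphi=\sigma_rf(\tau_r)\ge3/4$. The function
$$1-g_\varphi(v)=1-\varphi+v^2(\varphi-v)$$
is at most $5^{-L}/4$ at $v=0$, and at least $a^2/32$ at $v=\pm a/4$. So $v(\tau_r+1)$ has a preimage of each sign in $[-a/4,a/4]$, and these preimages satisfy $v^2\ge5^{-L}/4$. We choose the one that gives $\theta(\tau_r)$ the sign $\chi_r$.

Starting from $\theta(\tau_R)=\chi_Ra/4$ and repeating this procedure gives a solution on $[0,\tau_R]$. The bounds above do not depend on $R$. Any limit point of the initial values, as $R\to\infty$, therefore gives the required solution. ∎

**Proposition 2.** Let $T=L_0+M$. Let $0=t_0<t_1<\cdots$ be integers whose gaps are bounded and at least $T$. Then some FS trajectory has action $\sigma_r$ on $[t_r,t_{r+1})$ for every $r$. Consequently,
$$h_{\rm FS}\ge\frac{\log w}{T+w}\qquad\text{for every integer }w\ge2.\tag{5}$$

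*Proof.* Prescribe these actions and take $y(0)\in(-1,c)$. By Lemma 2 and induction, the signal is $\sigma_r$ on $[t_r,t_r^*)$ and $\sigma_{r+1}$ on $[t_r^*,t_{r+1}]$, where $t_r^*\le t_r+M$. The common force is $\sigma_r$ on $[t_r,t_r^*)$ and $-a\sigma_r$ on $[t_r^*,t_{r+1})$. Apply Lemma 3 with $\tau_r=t_r$ and $\chi_r=\sigma_r$. Choosing each gap freely in $\{T,\dots,T+w-1\}$ gives (5). ∎

### C. Selection of the free agents

To obtain entropy of order $N$, many agents must choose their switching times independently. The difficulty is that Lemma 3 needs a nearly unanimous neighborhood at time $\tau_r$, so one agent's choice may interfere with another's. The next lemma shows that every graph admits one of two arrangements that avoid this.

**Lemma 4.** For all $\delta,\eta\in(0,1)$ there are $\varepsilon>0$ and $\omega\in(0,1/4]$ such that every graph has one of the following properties.

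(a) There is a set $C$ with $|C|\ge\lfloor\varepsilon N\rfloor$ and $|\mathcal N_i\cap C|\le\delta n_i$ for all $i\in\mathcal V$.

(b) There are disjoint sets $C,E,P$ with $|C|\ge\lfloor\varepsilon N\rfloor$ and $|C\cup E\cup P|\le\eta N$, such that
$$\mathcal N_i\setminus\{i\}\subset E\cup P\quad(i\in C\cup E),\qquad|\mathcal N_i\setminus P|\ge\omega n_i\quad(i\in P).$$

*Proof.* Choose an integer $D\ge1$ with $d\,e^{-\delta^2d/2}\le\delta/8$ for all $d>D$. Put
$$\vartheta=\frac1{4D},\qquad\omega=\frac1{2D+2},\qquad\varepsilon=\min\Big\{\frac\delta8,\frac{\vartheta^D}{8D},\frac\eta{D+1}\Big\}.$$
Call an agent $i$ *small* if $n_i\le D$.

*Case 1: at most $N/(2D)$ agents are small.* At least $N/2$ agents lie in no neighborhood of a small agent. Put each of them in a set $R$ independently with probability $\delta/2$. The event $|\mathcal N_i\cap R|>\delta n_i$ is impossible for small $i$. For other $i$, its probability is at most $e^{-\delta^2n_i/2}$ by Hoeffding's inequality.

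Obtain $C$ by deleting $\mathcal N_i$ from $R$ whenever this event occurs. The expected size of $C$ is at least $\delta N/4-\delta N/8$. So (a) holds for some outcome.

*Case 2: more than $N/(2D)$ agents are small.* Put each agent in $R$ independently with probability $\vartheta$. Call $i$ *exposed* if $|\mathcal N_i\setminus R|\ge\omega n_i$. For a small agent $j$, write $\mathcal M_j=\mathcal N_j\setminus\{j\}$. Call $j$ *eligible* if

- $j\notin R$ and $\mathcal M_j\subset R$;
- each $i\in\mathcal M_j$ is exposed or satisfies $\mathcal N_i\subset\mathcal M_j$.

The first requirement has probability at least $\vartheta^D/2$. Condition on it, and let $i\in\mathcal M_j$ satisfy $\mathcal N_i\not\subset\mathcal M_j$. Since $|\mathcal M_j|\le D$, the set $\mathcal N_i\setminus\mathcal M_j$ has at least $n_i/(D+1)$ elements. Each belongs to $R$ with conditional probability at most $\vartheta$. By Markov's inequality, more than half of them do so with probability at most $2\vartheta$. Otherwise $i$ is exposed.

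A union bound shows that the second requirement holds with conditional probability at least $1-2D\vartheta=1/2$. Hence some outcome has at least $N\vartheta^D/(8D)$ eligible agents.

Let $C$ consist of $\lfloor\varepsilon N\rfloor$ of them. Split $\bigcup_{j\in C}\mathcal M_j$ into its exposed members $P$ and its other members $E$. Then $E\cup P\subset R$ and $C\cap R=\emptyset$. Every $i\in E$ has $\mathcal N_i\subset\mathcal M_j$ for some $j\in C$. The three sets have at most $(D+1)\varepsilon N\le\eta N$ members in total. This proves (b). ∎

### D. Entropy of the network

**Theorem 1.** Let $\beta\in(1/2,1]$ and $\gamma\in(0,1)$. The following hold for every $N$ and every graph without empty neighborhoods, under the Standing Assumption.

1. If $\bar p\notin(p_{\min},p_{\max})$, all trajectories converge to the same consensus state and $h=0$.
2. If $\bar p\in(p_{\min},p_{\max})$, no trajectory converges, and
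$$\kappa N\le h\le N\log2,$$
where $\kappa>0$ depends only on $(\beta,\gamma,c)$.

*Proof.* By Proposition 1, only the lower bound remains. Apply Lemma 4 with $\delta=5^{-T}/4$ and $\eta=(1-|c|)/4$, where $T=L_0+M$. Take $y(0)\in(-1,c)$.

*Arrangement (a): free agents may switch late.* Let $t_r=rT$. Prescribe the action $\sigma_r$ for all agents on $[t_r,t_{r+1})$, except that the members of $C$ take arbitrary actions at the times $t_r$.

Lemma 2 describes the signal exactly as in Proposition 2. For every agent,
$$\sigma_rf_i(t_r)\ge1-2(1-\beta)\delta\ge1-\delta .$$
Lemma 3 therefore applies to each agent, with $\tau_r=t_r$ and $L=T$. All the choices are realized, so $h\ge|C|\log2/T$.

If $\beta=1$, then $f_i=q_p$, and this argument works with $C=\mathcal V$ on any graph. We may thus assume $\beta<1$ in the remaining case.

*Arrangement (b): free agents may switch early.* Put
$$\delta_1=2(1-\beta)\omega\in(0,1/4),\qquad\delta_2=\delta_1(a/2)^{2(M+1)}.$$
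Choose an integer $L_1\ge1$ with $(1-\delta_2)^{3^{L_1}}\le a/2$. Let $T'=T+L_1+3$ and $t_r=rT'$.

All agents start with action $1$. For $r\ge1$, an agent $i\notin P$ is prescribed to switch to $\sigma_r$ at time $\tau_{i,r}$, where

- $\tau_{i,r}=t_r-1$ if $i\in E$;
- $\tau_{i,r}\in\{t_r-1,t_r\}$ is chosen freely if $i\in C$;
- $\tau_{i,r}=t_r$ otherwise.

The actions in $P$ are not prescribed. These agents start at $\theta_i(0)=a/2$ and evolve by (1), jointly with (2). We prove by induction that
$$q_p(t_r-1)=q_p(t_r)=\sigma_r,\qquad\sigma_r\theta_i(t_r-1)\in[a/2,1-\delta_1]\quad(i\in P).\tag{6}$$
For $r=0$ we read $t_0-1$ as $0$, and (6) holds.

Assume (6) for $r$. By item 1 of Lemma 1, the agents of $P$ keep $\sigma_r\theta_i\ge a/2$ up to the next change of the signal. Also, $\sigma_r\bar q\ge1-2\eta>|c|$ on $(t_r,t_{r+1})$, whatever $P$ does. By Lemma 2, the signal changes at some $t_r^*\le t_r+M$ and equals $\sigma_{r+1}$ on $[t_r^*,t_{r+1}]$.

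Let $i\in P$. At most $M+1$ applications of item 1 of Lemma 1 give $\sigma_r\theta_i(t_r^*)\le1-\delta_2$. By item 2, the agent switches within $L_1+1$ further steps. One step later, $\sigma_{r+1}\theta_i\ge a/2$. This inequality persists at time $t_{r+1}-1\ge t_r^*+L_1+2$.

On $[t_r^*,t_{r+1}-2]$, all agents outside $P$ still have action $\sigma_r$. Therefore
$$\sigma_{r+1}f_i\le\beta+(1-\beta)(1-2\omega)=1-\delta_1$$
on that interval. Since $g_f(v)$ lies between $v$ and $f$, we get $\sigma_{r+1}\theta_i(t_{r+1}-1)\le1-\delta_1$. This proves (6) for $r+1$. The same bounds show that the opinions in $P$ never reach $\pm1$.

Now let $i\notin P$ and set $\tau_{i,0}=0$. All agents have action $\sigma_r$ on $[t_r,t_r^*)$. If $\tau_{i,r}=t_r-1$, then $\mathcal N_i\subset E\cup P\cup\{i\}$, and these agents already have action $\sigma_r$ at time $t_r-1$. In either case, $f_i=\sigma_r$ on $[\tau_{i,r},t_r^*)$. By (3), $\sigma_rf_i\le-a$ on $[t_r^*,\tau_{i,r+1})$, and this interval has length between $L_0$ and $T'$. Lemma 3, with $\chi_r=\sigma_r$, realizes the prescribed actions of $i$. Hence $h\ge|C|\log2/T'$.

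*Conclusion.* Let $T''=T'$ if $\beta<1$, and $T''=T+2$ if $\beta=1$. Combining the two arrangements with (5) for $w=2$ gives
$$h\ge\max\{1,\lfloor\varepsilon N\rfloor\}\frac{\log2}{T''}\ge\frac{\varepsilon\log2}{2T''}\,N .$$
Both $\varepsilon$ and $T''$ depend only on $(\beta,\gamma,c)$. ∎

**Remark 1.** The opinions supplied by Lemma 3 stay a fixed distance from zero. Different choices thus give uniformly separated trajectories. The lower bound $\kappa N$ therefore also holds for topological entropy defined by counting separated trajectories.

**Remark 2.** The condition $\beta>1/2$ is optimal for a statement about all graphs. Let $\beta\le1/2$ and $\mathcal N_i=\{1\}$ for every $i$. Then $q_1f_i\ge0$, so agent 1 never switches and every other agent switches at most once. Thus $h=0$. Similarly, FS trajectories never switch when $\beta\le1/2$, on any graph.

## IV. Analysis of the synchronized behavior

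Suppose that all agents have the same action $q$, with possibly different opinions. Then each $v_i=q\theta_i$ is updated by $A$ if $q_p=q$, and by $B_a$ if $q_p=-q$. The graph plays no role as long as the agents switch together.

### A. Onset of chaos for synchronized opinions

**Proposition 3.** Fix $\gamma\in(0,1)$ and $c\in(-1,1)$. As $a=2\beta-1\downarrow0$,
$$h_{\rm FS}\sim\frac{\log3}{2}\cdot\frac{\log\log(1/a)}{\log(1/a)} .$$

*Proof.* By (4), $T\sim2\log(1/a)/\log3$. Taking $w=\lceil T/\log T\rceil$ in (5) gives the lower bound.

For the upper bound, suppose that an FS trajectory switches at time $t$, say to $1$. Then $q(t-1)=-1$ and $q_p(t-1)=1$. So $y(t-1)\le c$, $y(t)<c$ and $\theta(t)\in(0,a]$. The next update is by $A$, which gives $1-\theta(t+1)\le a^2$.

Until the next switch, each step multiplies $1-\theta$ by at most $3+2a$. Consecutive switches are therefore at least
$$L=\big\lfloor2\log(1/a)/\log(3+2a)\big\rfloor$$
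steps apart.

The number of subsets of $\{1,\dots,K\}$ with gaps at least $L$ satisfies $u_K=u_{K-1}+u_{K-L}$. Its growth rate is $\log x$, where $x>1$ solves $x^{L-1}(x-1)=1$. As $a\downarrow0$, we have $L\sim T$ and $\log x\sim\log L/L$. ∎

### B. Observable chaos under synchronized actions

The trajectories constructed so far may form a set of measure zero. We now look for chaos on a set of positive volume. Define the *reaction delays*
$$m_\pm=\min\{l\ge1:\ 2\gamma^l\le1\mp c\}.$$
They count the steps that the pollution needs to cross the threshold under the unanimous action $\pm1$, starting just inside the opposite extreme level. Let $b_\nu(a)\in(0,1)$ be the $\nu$-th preimage of $0$ under the restriction of $B_a$ to $[0,1)$.

**Definition 2.** A number $a_0\in(2/3,1)$ is *$m$-resonant* if $A^m(2/3)=b_\nu(a_0)$ for some $\nu\ge1$.

Thus the turning point $2/3$ of $A$ is sent exactly to the undecided opinion.

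**Lemma 5.** Every interval $(a',a'')\subset(2/3,1)$ contains an $m$-resonant number for all sufficiently large $m$.

*Proof.* As $\nu\to\infty$, we have $b_\nu(a)\uparrow1$ and $(1-b_\nu(a))/(1-b_{\nu+1}(a))\to B_a'(1)=3+2a$. Hence $b_{\nu+1}(a')<b_\nu(a'')$ for large $\nu$. The intervals $(b_\nu(a'),b_\nu(a''))$ therefore cover a left neighborhood of $1$. Since $A^m(2/3)\uparrow1$ and each $b_\nu$ is continuous, the claim follows. ∎

We use the following form of Jakobson's theorem [11]; see [12] and [13, Ch. V]. The statement includes the standard ergodic properties of the resulting maps [14], [15].

**Lemma 6 (known).** Let $F_t$ be a real-analytic family of unimodal interval maps with negative Schwarzian derivative and a nondegenerate critical point, whose endpoints are mapped to a repelling fixed endpoint. Suppose that at $t=t_0$ an iterate of the critical point is an interior repelling fixed point. Suppose also that the difference between this iterate and the continuation of that fixed point has nonzero derivative at $t_0$.

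Then every neighborhood of $t_0$ contains a positive-measure set of $t$ for which $F_t$ has an ergodic absolutely continuous invariant probability $\mu$ with $0<\int\log|F_t'|\,d\mu<\infty$. For these $t$, Lebesgue-almost every orbit enters the set where the density of $\mu$ is positive.

**Theorem 2.** Let $\gamma\in(0,1)$ and $|c|<1$. Let $a_0$ be $m$-resonant, with $m=m_-$ or $m=m_+$. Every neighborhood of $(1+a_0)/2$ contains a set $\mathcal B$ of positive Lebesgue measure and an open interval $\mathcal B'$, both independent of $N$ and of the graph, with the following properties.

1. For each $\beta\in\mathcal B$ there are open intervals $I,Y$ and $\Lambda>0$ such that all trajectories with $(\boldsymbol\theta(0),y(0))\in I^N\times Y$ have unanimous periodic actions, and their pollution converges to a limit cycle. For almost every $\boldsymbol\theta(0)\in I^N$ and every $y(0)\in Y$:
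   - the Jacobian $\partial\boldsymbol\theta(k)/\partial\boldsymbol\theta(0)$ is diagonal, and $k^{-1}\log|\partial\theta_i(k)/\partial\theta_i(0)|\to\Lambda$ for every $i$;
   - the empirical distribution of each opinion converges to an absolutely continuous probability;
   - $\limsup_k|\theta_i(k)-\theta_j(k)|>0$ for all $i\ne j$.
2. For each $\beta\in\mathcal B'$, the system has at least $2^{N-1}$ asymptotically stable limit cycles.

*Proof.* By symmetry, take $m=m_-$, and let $\nu$ be as in Definition 2. We construct a cycle made of a short phase with action $-1$ and a long phase with action $1$.

*Step 1: the signal.* Let $y(0)=1-\zeta$ with $0<\zeta<\zeta_0$, where $\zeta_0$ is small. Prescribe the action $-1$ for $m+\nu$ steps. Then $1+y(k)=\gamma^k(2-\zeta)$, so the signal changes from $-1$ to $1$ exactly at time $m$.

Next prescribe the action $1$. Then
$$1-y(m+\nu+l)=\gamma^l\big(2-2\gamma^{m+\nu}+\gamma^{m+\nu}\zeta\big).$$
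Let $m'$ be the least $l$ with $\gamma^l(2-2\gamma^{m+\nu})<1-c$. We have $m'\ge1$, because $2\gamma^{m+\nu}<1+c$. For small $\zeta_0$, the signal returns to $-1$ exactly at $l=m'$, and $y$ never equals $c$.

Keep the action $1$ for $\ell$ more steps, and put $\Theta=m+\nu+m'+\ell$. Then $0<1-y(\Theta)<2\gamma^\ell$. For large $\ell$, the map $y(0)\mapsto y(\Theta)$ is an affine contraction of $Y=(1-\zeta_0,1)$ with a fixed point in $Y$.

Under these actions, each $u=-\theta_i(0)$ is mapped to $-\theta_i(\Theta)=\Phi_a(u)$, where
$$\Phi_a=R_a\circ S_a,\qquad S_a(u)=-B_a^\nu(A^m(u)),\qquad R_a(v)=-B_a^\ell(A^{m'}(v)).$$

*Step 2: the short phase.* Resonance gives $S_{a_0}(2/3)=0$, and all the earlier iterates are positive. We have $A'(2/3)=0$ and $A''(2/3)>0$, while $A'>0$ on $(2/3,1)$. On $(0,1)$ we have $B_a'>0$ and $\partial_aB_a<0$. Consequently $S_a'(2/3)=0$ for all $a$, and
$$s_1:=\partial_aS_a(2/3)\big|_{a=a_0}>0,\qquad s_2:=-\tfrac12S_{a_0}''(2/3)>0 .$$

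*Step 3: the long phase.* The fixed point $1$ of $B_a$ has multiplier $\lambda_a=3+2a$. By the Koenigs–Poincaré linearization theorem [16, §8], there is an entire function $\Psi_a$, depending holomorphically on $a$ near $a_0$, with
$$\Psi_a(0)=1,\qquad\Psi_a'(0)=-1,\qquad\Psi_a(\lambda_as)=B_a(\Psi_a(s)).$$
Using the local inverse of $\Psi_a$, put $\psi_a(v)=\Psi_a^{-1}(A^{m'}(v))$. Since $A'(1)=1$, we have $\psi_a(v)=v^2(1+O(v))$. Moreover,
$$B_a^j(A^{m'}(v))=\Psi_a(\lambda_a^j\psi_a(v)).\tag{7}$$

Write $\Psi=\Psi_{a_0}$ and $\lambda=\lambda_{a_0}$. Orbits of $B_{a_0}$ in $(0,1)$ eventually become negative, so $\Psi$ has a first positive zero $s_*$. Differentiating the functional equation shows that $\Psi'<0$ on $[0,\lambda s_*)$. Also $\Psi(\lambda s_*)=-a_0<-2/3$. Hence $G(\xi)=-\Psi(\xi^2)$ satisfies, for some $\xi_0>0$,
$$G(\xi_0)=2/3,\qquad G'(\xi_0)>0,\qquad\Psi>0\ \text{ on }[0,\xi_0^2/\lambda].\tag{8}$$

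Let $\rho=\lambda^{-\ell/2}$ and $G_\ell(\alpha,\xi)=R_{a_0+\rho\alpha}(\rho\xi)$. Since $\ell\rho\to0$, we have $\lambda_{a_0+\rho\alpha}^\ell\,\rho^2\to1$. By (7), $G_\ell(\alpha,\xi)\to G(\xi)$ locally uniformly on $\mathbb C^2$ as $\ell\to\infty$. All derivatives then converge too. In particular, $\partial_\alpha G_\ell\to0$.

*Step 4: rescaling.* The function $\alpha\mapsto\Phi_{a_0+\rho\alpha}(2/3)$ converges locally uniformly to $G(s_1\alpha)$. By (8), there are real numbers $\alpha_\ell\to\xi_0/s_1$ such that $a_\ell=a_0+\rho\alpha_\ell$ satisfies $\Phi_{a_\ell}(2/3)=2/3$. Put $\xi_\ell=S_{a_\ell}(2/3)/\rho$, so that $\xi_\ell\to\xi_0$.

Take $a=a_\ell+\rho^2\tau$ and $u=2/3+\rho x$, with $(\tau,x)$ in a bounded subset of $\mathbb C^2$. Step 2 gives
$$S_a(u)/\rho=\xi_\ell+\rho(s_1\tau-s_2x^2)+O(\rho^2).\tag{9}$$
Expanding $G_\ell$ at $(\alpha_\ell,\xi_\ell)$, we obtain, uniformly,
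$$\frac{\Phi_a(u)-2/3}{\rho}\longrightarrow G'(\xi_0)(s_1\tau-s_2x^2).$$
Use the coordinates $z=G'(\xi_0)s_2x$ and $t=G'(\xi_0)^2s_1s_2\tau$. In them, the return maps converge with all derivatives to the quadratic family $Q_t(z)=t-z^2$.

We check that the prescribed actions are the actual ones for real $t\in[0,2]$, $|z|\le3$ and large $\ell$. In the short phase, the iterates before the last are positive by continuity. By (9), $S_a(u)>0$, so the switch occurs at time $m+\nu$. In the long phase, (7) and (8) show that the iterates with $j<\ell$ are positive, and that the last one is close to $-2/3$. Hence, as long as their coordinates $z$ stay in $[-3,3]$, the agents switch together and each of them iterates the same map $\Phi_a$.

*Step 5: chaotic parameters.* The fixed points of $Q_t$ are $z_t=(\sqrt{1+4t}-1)/2$ and $-1-z_t$. We have
$$Q_t^3(0)-z_t=z_t^2-(t^2-t)^2 .$$
The function $t^2-t-z_t$ changes sign on $[1.5,1.6]$ and has positive derivative there. So $Q_t^3(0)-z_t$ has a simple zero in this interval. At that zero, both fixed points are repelling, and the critical value is interior to the invariant interval $[-1-z_t,1+z_t]$.

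These properties persist for the rescaled family $\Phi_a$ when $\ell$ is large. The cubics $A$ and $B_a$ have two distinct real critical points, so they have negative Schwarzian derivative. The same is then true of $\Phi_a$. Fix a large $\ell$. Lemma 6 gives the set $\mathcal B$ and, for each $\beta\in\mathcal B$, a measure $\mu$. Let $-I$ be the interior of the invariant interval in the coordinate $u$.

The forces are the same for all initial states in $I^N\times Y$, so the Jacobian is diagonal. By Lemma 6, the conclusions of Birkhoff's theorem for $\mu$ hold for Lebesgue-almost every $u$. This gives the exponent
$$\Lambda=\Theta^{-1}\int\log|\Phi_a'|\,d\mu>0$$
along multiples of $\Theta$. The bound $|g_f'|\le5$ extends the limit to all times. The limiting distribution of each opinion is an average of $\Theta$ images of $\mu$ under nonconstant polynomials, so it is absolutely continuous.

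The invariant measure $\mu\otimes\mu$ gives no mass to the diagonal. By Poincaré recurrence, $\mu\otimes\mu$-almost every pair of orbits stays apart along a subsequence. Lebesgue-almost every pair enters the set where this measure has positive density. This proves item 1.

*Step 6: stable parameters.* The map $Q_1$ has the superattracting cycle $\{0,1\}$. So, for large $\ell$ and $t$ near $1$, the map $\Phi_a$ has an attracting cycle of period two. Assign either of its points to each agent, and take the fixed point in $Y$. This gives $2^N$ attracting points of period two for the return map of the network. They form $2^{N-1}$ distinct cycles. ∎

Lemma 5 and Theorem 2 give the following.

**Corollary 1.** For every open interval $J\subset(5/6,1)$ there is $m_0$ such that, whenever $|c|<1$ and $\max\{m_+,m_-\}\ge m_0$, the conclusions of Theorem 2 hold with $\mathcal B,\mathcal B'\subset J$. This covers every $c\in(-1,1)$ when $\gamma$ is close enough to $1$, and every $\gamma$ when $|c|<1$ is close enough to $1$.

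## V. Numerical examples

Resonances already occur for short delays. Iterating $x\mapsto x(1-x)^2$ from $1-A(2/3)=4/27$ gives
$$A^4(2/3)\approx0.9284,\qquad A^5(2/3)\approx0.9383,\qquad A^6(2/3)\approx0.9457 .$$
These values lie in $[0.928,0.946]$. Direct substitution gives
$$B_{2/3}(0.928)>0.7,\quad B_{2/3}(0.7)>0,\qquad B_1(0.946)<0.75,\quad B_1(0.75)<0 .$$
Hence $b_2(2/3)<0.928$ and $b_2(1)>0.946$. By continuity, $m$-resonant numbers exist for $m=4,5,6$. For example, Theorem 2 applies to the central threshold $c=0$ for every $\gamma\in[0.80,0.89]$.

The synchronized simulations in [3] use $N=20$, $e_{\min}=0$, $e_{\max}=1$ and $\gamma=1/2$. For these values, Theorem 1 gives positive entropy for every $\beta>1/2$ and every $\bar p\in(0,40)$, including the simulated threshold $\bar p=15$. Theorem 2 applies for $\bar p\in[0.625,5)\cup(35,39.375]$. It does not cover $\bar p=15$, for which the delays are $1$ and $2$.

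## VI. Conclusion

Under strong coupling and an intermediate threshold, the model of [3] has entropy proportional to the number of agents, uniformly over graphs without empty neighborhoods. Near resonant couplings, which exist for all long reaction delays and for some short ones, a positive-measure set of $\beta$ gives chaos on a set of positive volume. In that regime all private opinions are chaotic and fail to synchronize, while the actions are periodic and the pollution approaches a limit cycle.

We have not optimized $\kappa$. It remains open whether the actions themselves can be chaotic for a positive-volume set of initial states of the network.
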